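# The number of stages of unconditionally energy stable convex splitting Runge–Kutta methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-additive Runge–Kutta methods that do not increase the original energy of a gradient flow, for every convex splitting and every time step size. We prove that such a method of classical order $p$ has at least $\lfloor (p+1)^2/4\rfloor$ stages, even if it is fully implicit. This quadratic growth is sharp: we give a uniquely solvable method with at most $p^2+p$ stages, each of which is a proximal step for one of the two convex parts. If the expansive part must be treated explicitly, $O(p^2\log p)$ stages suffice. In the class of resemble methods of Shin, Lee and Lee, with full base matrices allowed, the least number of stages is also $\Theta(p^2)$.

*Keywords:* Gradient flow; Convex splitting; Energy stability; Additive Runge–Kutta method; Order barrier

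## 1. Introduction

Spatial discretizations of phase-field models such as the Allen–Cahn and Cahn–Hilliard equations lead to gradient flows

$$\frac{d\phi}{dt}=-\operatorname{grad}F(\phi),\qquad \phi(t)\in\mathbb R^N, \tag{1}$$

along which the energy $F$ does not increase. Suppose that $F=F_c-F_e$, where the contractive part $F_c$ and the expansive part $F_e$ are convex. The convex splitting (CS) step of Elliott and Stuart [1] and Eyre [2],

$$\phi_1=\phi_0-\Delta t\,\big(\operatorname{grad}F_c(\phi_1)-\operatorname{grad}F_e(\phi_0)\big), \tag{2}$$

keeps this property for every $\Delta t>0$. It costs one convex minimization and has order one.

Shin, Lee and Lee [3] extended (2) to the Convex Splitting Runge–Kutta methods with a resemble condition (CSRK-R). They obtained order two with three stages and order three with six, and they raised the questions of higher order and of fewer stages.

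Several other constructions have followed. Zaitzeff, Esedoğlu and Garikipati [4,5] found multistage schemes of orders two and three. For Lipschitz nonlinearities, there are third order implicit–explicit [6] and exponential [7] Runge–Kutta (RK) methods that dissipate the original energy. Xu [8] gives diagonally implicit methods up to order four whose stages are minimization problems for the unsplit energy. Arbitrary order is available for a modified energy [9]. We know of no earlier result that determines how the cost of unconditional energy stability grows with the order.

Our purpose is to determine this growth. Without the stability requirement, the Gauss method reaches order $p$ with $\lceil p/2\rceil$ stages. If the original energy must be dissipated for every convex splitting and every step size, we obtain the following bounds on the least number of stages.

| Class of methods | Lower bound | Upper bound |
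|---|---|---|
| All two-additive RK methods | $\lfloor (p+1)^2/4\rfloor$ | $p^2+p$ |
| CSRK-R methods, full base matrix allowed | $\lfloor (p+1)^2/4\rfloor$ | $O(p^2)$ |
| Implicit–explicit (IMEX) methods | $\lfloor (p+1)^2/4\rfloor$ | $O(p^2\log p)$ |

The lower bound assumes neither the resemble condition nor any other sufficient criterion for stability. Order always means classical order, for a fixed smooth problem.

Section 2 fixes the definitions, and Section 3 proves the lower bound. Section 4 contains the two constructions with $O(p^2)$ stages, and Section 5 the IMEX construction. Section 6 lists what remains open. Two facts about polynomials are proved in Appendix A.

## 2. Two-additive Runge–Kutta methods for a convex splitting

We write $f=-\operatorname{grad}F_c$, $g=\operatorname{grad}F_e$ and $V=f+g$. An $s$-stage two-additive RK method with step size $h$ maps $\phi_0$ to $\phi_*$ by

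$$\phi_i=\phi_0+h\sum_{j=0}^s\big(a_{ij}f(\phi_j)+\hat a_{ij}g(\phi_j)\big),\qquad i=1,\dots,s,*. \tag{3}$$

The coefficients are arbitrary real constants, and the row $i=*$ contains the weights. As in [3], $\phi_0$ is not counted as a stage.

**Condition 1** (Order $p$). *For all smooth vector fields $f$ and $g$, the local error of (3) for $\phi'=f(\phi)+g(\phi)$ is $O(h^{p+1})$.*

**Condition 2** (Unconditional energy stability). *For every $N$, all smooth convex $F_c,F_e$ on $\mathbb R^N$, every $\phi_0$ and every $h>0$, each solution of (3) satisfies $F(\phi_*)\le F(\phi_0)$.*

We call (3) an *IMEX method* if $\phi_*=\phi_s$, $a_{ii}\ge0$, $a_{ij}=0$ for $j>i$, and $\hat a_{ij}=0$ for $j\ge i$. A real matrix $D$ is *positive definite* if $x^TDx>0$ for all $x\neq0$; symmetry is not required. A *CSRK-R method* has the form

$$\phi_i-\phi_{i-1}=h\sum_{j=1}^sD_{ij}\big(f(\phi_j)+g(\phi_{j-1})\big),\qquad \phi_*=\phi_s, \tag{4}$$

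with $D$ positive definite. This restates Conditions 1–3 of [3], where $D$ is called the row difference matrix.

Convexity gives

$$F(\phi)-F(\psi)\le-\langle f(\phi)+g(\psi),\phi-\psi\rangle, \tag{5}$$

$$\langle f(\phi)-f(\psi),\phi-\psi\rangle\le0\le\langle g(\phi)-g(\psi),\phi-\psi\rangle. \tag{6}$$

Summing (5) over consecutive stages shows that every CSRK-R method satisfies Condition 2 [3, Theorem 2]. For $\gamma\ge0$ and any $S$, each of the equations

$$u-\gamma f(u)=S,\qquad v+\gamma g(v)=S \tag{7}$$

has a unique solution, since it characterizes the minimizer of a strongly convex function. In particular, IMEX methods are uniquely solvable for every $h>0$.

In accuracy proofs we measure time in units of $h$, so the exact solution satisfies $\phi'=hV(\phi)$. All stages are then $\phi_0+O(h)$, and the constants in such estimates may depend on $f$, $g$ and the method. We denote by $\Pi_n$ the polynomials of degree less than $n$. On a bounded interval, a function whose $n$-th derivative is $O(h^n)$ lies within $O(h^n)$ of $\Pi_n$.

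## 3. Stage requirement of unconditionally energy stable methods

The proof has two parts. Stability forces the difference of the two RK tables to have a kernel of dimension at most one on a suitable quotient space. The order conditions then force this space to be large.

Let $I=\{0,\dots,s,*\}$. We regard $A=(a_{ij})$ and $\hat A=(\hat a_{ij})$ as $I\times I$ matrices whose row $0$ and column $*$ vanish. For a word $w$ in two letters, $w(A,\hat A)$ is the corresponding matrix product. With $\mathbf 1=(1,\dots,1)^T$, put

$$U=\operatorname{span}\{w(A,\hat A)\mathbf 1\}\subset\mathbb R^I,$$

where the empty word is included. Write $i\sim j$ if $u_i=u_j$ for all $u\in U$. Let $\mathcal A\supset U$ be the set of vectors that are constant on the equivalence classes. It is closed under componentwise products.

**Lemma 1.** *For every $r$ there are symmetric positive definite matrices $H_1,H_2$ and a vector $v$ such that the vectors $w(H_1,H_2)v$, $|w|\le r$, are linearly independent.*

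**Proof.** Take an orthonormal basis $e_w$, $|w|\le r$. For $i=1,2$, let $S_ie_w=e_{iw}$ if $|w|<r$, and $S_ie_w=0$ otherwise. Set $H_i=3\,\mathrm{Id}+S_i+S_i^T$ and $v=e_\emptyset$. Then $w(H_1,H_2)v$ is $e_w$ plus a combination of basis vectors of shorter words. □

The next lemma uses convex interpolation and duality, as in performance estimation for optimization algorithms [10,11].

**Lemma 2.** *Under Condition 2 there are $\lambda_{ij},\mu_{ij}\ge0$ such that*

$$\sum_{i,j}\lambda_{ij}(\alpha_i-\alpha_j)=\alpha_*-\alpha_0=-\sum_{i,j}\mu_{ij}(\alpha_i-\alpha_j)\qquad(\alpha\in\mathcal A), \tag{8}$$

*and such that $Q(x,z;y)=\sum_{i,j}(\lambda_{ij}x_i-\mu_{ij}z_i)(y_i-y_j)$ satisfies*

$$Q(x,z;Ax+\hat Az)\ge0\qquad(x,z\in U). \tag{9}$$

**Proof.** A *data set* consists of a dimension $N$, elements $x,z\in U\otimes\mathbb R^N$, and $\alpha,\beta\in\mathcal A$. Put $y=Ax+\hat Az$ and $\Delta=\alpha_*-\alpha_0-\beta_*+\beta_0$. For $i\not\sim j$, put

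$$C_{ij}=\alpha_j-\alpha_i-\langle x_i,y_i-y_j\rangle,\qquad \hat C_{ij}=\beta_j-\beta_i+\langle z_i,y_i-y_j\rangle .$$

The resulting vectors $(C,\hat C,\Delta)$ form a convex cone, as is seen by scaling and taking direct sums of data sets.

Suppose that all $C_{ij}$ and $\hat C_{ij}$ are positive. Then the convex functions

$$\max_i\big(\alpha_i-\langle x_i,\phi-y_i\rangle\big),\qquad \max_i\big(\beta_i+\langle z_i,\phi-y_i\rangle\big)$$

agree with their $j$-th affine pieces near $y_j$. Convolution with an even mollifier of small support gives smooth convex $F_c,F_e$ with

$$F_c(y_j)=\alpha_j,\quad F_e(y_j)=\beta_j,\quad f(y_j)=x_j,\quad g(y_j)=z_j.$$

Thus $y$ solves (3) with $h=1$ and $\phi_0=0$, and Condition 2 gives $\Delta\le0$.

The cone therefore misses the open positive orthant. By separation, there is a nonzero vector $(\lambda,\mu,\omega)\ge0$ such that every data set satisfies

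$$\sum\lambda_{ij}C_{ij}+\sum\mu_{ij}\hat C_{ij}+\omega\Delta\le0. \tag{10}$$

We set $\lambda_{ij}=\mu_{ij}=0$ for $i\sim j$.

To see that $\omega>0$, it suffices to find one data set with all $C_{ij},\hat C_{ij}$ positive. Choose $r$ so that the words of length at most $r$ span $U$, and take $H_1,H_2,v$ from Lemma 1. Apply (3) with $h=1$, $\phi_0=v$, $F_c=\frac\varepsilon2\langle\phi,H_1\phi\rangle$ and $F_e=\frac\varepsilon2\langle\phi,H_2\phi\rangle$. For small $\varepsilon>0$ the solution is

$$(\phi_i)_{i\in I}=\sum_w\pm\,\varepsilon^{|w|}\,w(A,\hat A)\mathbf 1\otimes w(H_1,H_2)v .$$

If $i\not\sim j$, Lemma 1 shows that $\phi_i-\phi_j$ is a nonzero power series in $\varepsilon$. Hence $\phi_i\ne\phi_j$ for small $\varepsilon$. By strict convexity, the values of $f,g,F_c,F_e$ at these points form the required data set.

We may now take $\omega=1$. Setting $x=z=0$ in (10), with $\alpha,\beta$ of either sign, gives (8). Setting $\alpha=\beta=0$ and $N=1$ gives (9). □

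**Lemma 3.** *Under Condition 2 there is a subspace $E\subset U$ with the following properties.*

*(a) $e_0=e_*=0$ for all $e\in E$.*

*(b) $AE\subset E$ and $\hat AE\subset E$.*

*(c) If $u\in U$ and $(A-\hat A)u\in E$, then $u\in\mathbb R\mathbf 1+E$.*

**Proof.** Let $E$ consist of the $e\in U$ such that $e_0=0$ and $e_i=e_j$ whenever $\lambda_{ij}+\mu_{ij}>0$. Taking $\alpha=e$ in (8) gives (a).

For $e\in E$ and $x,y,z,u\in U$ we have

$$Q(x,z;e)=0,\qquad Q(e,0;y)=Q(0,e;y)=0, \tag{11}$$

$$Q(u,-u;u)=\tfrac12\sum_{i,j}(\lambda_{ij}+\mu_{ij})(u_i-u_j)^2. \tag{12}$$

The first identity is immediate. The others follow from (8) with $\alpha_i=e_iy_i$ and with $\alpha_i=u_i^2$.

A zero of the nonnegative quadratic form (9) lies in the kernel of its polarization. Thus, if $y=Ax+\hat Az$ and $Q(x,z;y)=0$, then

$$Q(x,z;Ax'+\hat Az')+Q(x',z';y)=0\qquad(x',z'\in U). \tag{13}$$

For (b), take $(x,z)=(e,0)$ or $(0,e)$, and $(x',z')=(y,-y)$. By (11) and (13), $Q(y,-y;y)=0$. Since $y_0=0$, (12) gives $y\in E$.

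For (c), take $(x,z)=(u,-u)$. Then $y\in E$, so (13) applies. Since $U=\mathbb R\mathbf 1+AU+\hat AU$ and the rows with index $0$ vanish, we can choose $x',z'$ with $Ax'+\hat Az'=u-u_0\mathbf 1$. We obtain $Q(u,-u;u)=0$, and (12) gives $u-u_0\mathbf 1\in E$. □

**Theorem 4** (Quadratic stage barrier). *Every method (3) satisfying Conditions 1 and 2 has*

$$s\ge\Big\lfloor\frac{(p+1)^2}{4}\Big\rfloor .$$

**Proof.** Put $B=A-\hat A$. The unit vector with index $*$ is annihilated by $B$. By Lemma 3(a) it is not in $\mathbb R\mathbf 1+E$, so by Lemma 3(c) it is not in $U$. Hence $\dim U\le s+1$. Moreover, $A$ and $B$ act on $U/E$, and the kernel of $B$ there has dimension at most one.

Take $H_1,H_2,v$ from Lemma 1 with $r=p$. Apply Condition 1 to $f(\phi)=(H_1+H_2)\phi$, $g(\phi)=-H_2\phi$ and $\phi_0=v$. The numerical solution is $\sum_wh^{|w|}(w(A,B)\mathbf 1)_*\,w(H_1,H_2)v$, and the exact one is $e^{hH_1}v$. Therefore, for $|w|\le p$,

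$$\big(w(A,B)\mathbf 1\big)_*=\begin{cases}1/|w|!&\text{if $w$ does not contain the letter $B$},\\0&\text{otherwise.}\end{cases} \tag{14}$$

Let $U_k\subset U/E$ be spanned by the classes of $w(A,B)\mathbf 1$ with $|w|\le k$. Then $\dim U_0=1$. Fix $0\le k\le p-1$ and consider

$$Tu=\big(u_0,\;u_*,\;(Au)_*,\;\dots,\;(A^{p-k-1}u)_*\big).$$

By Lemma 3, $T$ is well defined on $U/E$. By (14), it vanishes on $BU_k\subset U_{k+1}$, and this subspace has dimension at least $\dim U_k-1$.

We next bound the rank of $T$ on $U_{k+1}$, using the vectors $A^j\mathbf 1$, $0\le j\le k+1$. The first component of $TA^j\mathbf 1$ is $1$ for $j=0$ and $0$ otherwise. For $j\ge1$ the remaining components form the Hankel matrix

$$\Big(\frac1{(i+j)!}\Big),\qquad 0\le i\le p-k-1,\quad 1\le j\le k+1 .$$

Let $m=\min(k+1,p-k)$. In the leading $m\times m$ block, multiply row $i$ by $(i+m)!$. Column $j$ becomes a monic polynomial in $i$ of degree $m-j$, so the block is nonsingular. Thus $T$ has rank at least $m+1$ on $U_{k+1}$, and

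$$\dim U_{k+1}\ge\dim U_k+\min(k+1,p-k).$$

Summing over $k$, we find

$$s+1\ge\dim U_p\ge1+\sum_{k=0}^{p-1}\min(k+1,p-k)=1+\Big\lfloor\frac{(p+1)^2}4\Big\rfloor. \qquad\square$$

**Remark 1.** Theorem 4 concerns methods that are stable for all convex splittings. It makes no claim about methods that are stable only for a restricted class of splittings, or only for a modified energy.

## 4. Unconditionally energy stable methods with $O(p^2)$ stages

### 4.1. A uniquely solvable method

We use a diagonal iteration of a Radau method, an idea of van der Houwen and Sommeijer [12]. The iteration is run separately for $f$ and $g$, with opposite signs. Parallel proximal steps for both convex parts also occur in difference-of-convex optimization [13].

Let $m=\lceil(p+1)/2\rceil$, and let $(\alpha_{ij})$ be the $m$-stage Radau IIA matrix with nodes $c_i\in(0,1]$. This collocation method has order $2m-1\ge p$, and its last stage is its output. Its quadrature rule is exact up to degree $2m-2$ [14, Section IV.5]. If $P\in\Pi_m$ takes the values $\pm1$ at the nodes, then $\int_0^1P^2=1$, so $|\int_0^{c_i}P|\le1$. Hence

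$$\sum_j|\alpha_{ij}|\le1. \tag{15}$$

Set $\Gamma=7p$. Compute $\phi_1$ by the CS step (2) with $\Delta t=h$, and put $u_i^1=\phi_1$ and $v_i^1=\phi_0$. With

$$Y_i^k=\phi_0+h\sum_{j=1}^m\alpha_{ij}\big(f(u_j^k)+g(v_j^k)\big),$$

define, for $k=1,\dots,p-1$ and $i=1,\dots,m$,

$$\begin{aligned}u_i^{k+1}&=Y_i^k+\Gamma h\big(f(u_i^{k+1})-f(u_i^k)\big),\\ v_i^{k+1}&=Y_i^k-\Gamma h\big(g(v_i^{k+1})-g(v_i^k)\big).\end{aligned} \tag{16}$$

The last stage is

$$\phi_*=Y_m^p+h\big(f(\phi_*)-f(u_m^p)\big). \tag{17}$$

**Theorem 5** (Sharpness of the quadratic growth). *The method (2), (16), (17) has order $p$ and at most $p^2+p$ stages. For all differentiable convex $F_c,F_e$ and every $h>0$, it is uniquely solvable and*

$$F(\phi_*)\le F(\phi_0)-\frac1{2h}\|\phi_1-\phi_0\|^2 .$$

**Proof.** There are $2m(p-1)+2\le p^2+p$ stages, each of the form (7).

Let $Z_i$ be the Radau stages for the vector field $V$. If $u_i^k-Z_i$ and $v_i^k-Z_i$ are $O(h^k)$ for all $i$, then $Y_i^k-Z_i=O(h^{k+1})$, and (16) gives the same bound for the next iterates. By induction and (17), $\phi_*-Z_m=O(h^{p+1})$. This proves the order.

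For stability, put $x=f(\phi_1)+g(\phi_0)=(\phi_1-\phi_0)/h$ and

$$\varepsilon_k=\max_i\max\big\{\|f(u_i^k)-f(\phi_1)\|,\ \|g(v_i^k)-g(\phi_0)\|\big\}.$$

Then $\varepsilon_1=0$. By (15), $Y_i^k$ lies within $h(\|x\|+2\varepsilon_k)$ of both $\phi_0$ and $\phi_1$. For $b=f(u_i^{k+1})-f(\phi_1)$, (6) and (16) give

$$0\ge h^{-1}\langle b,u_i^{k+1}-\phi_1\rangle\ge\Gamma\|b\|^2-\|b\|\big(\Gamma\varepsilon_k+\|x\|+2\varepsilon_k\big).$$

The same bound on $\|b\|$ follows for $b=g(v_i^{k+1})-g(\phi_0)$, because the signs in both (6) and (16) are reversed. Thus $\varepsilon_{k+1}\le\varepsilon_k+(\|x\|+2\varepsilon_k)/\Gamma$, and

$$\|x\|+2\varepsilon_p\le(1+2/\Gamma)^{p-1}\|x\|\le e^{2/7}\|x\|\le\tfrac43\|x\| .$$

Let $x_*=f(\phi_*)+g(\phi_0)$. Equation (17) reads $\phi_*-\phi_0=h(x_*+r)$ with $\|r\|\le3\varepsilon_p\le\|x\|/2$. Applying (6) to $\phi_*$ and $\phi_1$ gives $\langle x_*-x,x_*-x+r\rangle\le0$, that is, $\|x_*+r/2-x\|\le\|r\|/2$. Therefore

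$$\langle x_*,x_*+r\rangle=\|x_*+r/2\|^2-\tfrac14\|r\|^2\ge\|x\|^2-\|x\|\,\|r\|\ge\tfrac12\|x\|^2 .$$

The energy estimate now follows from (5). □

**Remark 2.** For fixed $k$, the $2m$ equations (16) are independent of each other. A time step therefore needs only $p+1$ consecutive rounds of convex minimizations.

### 4.2. A method with the resemble condition

Here we repeat CS steps at each of $O(p)$ nodes. Iterating CS steps to improve accuracy was studied in [15].

**Theorem 6** (Resemble methods). *There are CSRK-R methods (4) of order $p$ with $O(p^2)$ stages and a possibly full matrix $D$. Hence the least number of stages in the class (4) is $\Theta(p^2)$.*

**Proof.** By Lemma 12 there are nodes $0=c_0<\dots<c_m=1$, with $m=O(p)$, and a positive definite matrix $G$ such that

$$\sum_{l=1}^mG_{jl}P(c_l)=\int_{c_{j-1}}^{c_j}P\qquad(P\in\Pi_p). \tag{18}$$

Use stages $\phi_{j,k}$, $1\le j\le m$, $1\le k\le p$, in lexicographic order. Let $x_{j,k}$ be $f(\phi_{j,k})$ plus the value of $g$ at the preceding stage, and put $X_j=x_{j,p}$. Define

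$$\phi_{j,k}=\phi_0+h\sum_{i\le j}(GX)_i+\theta h\,(x_{j,k}-X_j). \tag{19}$$

This has the form (4). With the convention $x_{j,0}=X_j$, the quadratic form of its matrix $D$ is

$$\sum_jx_{j,1}(GX)_j+\frac\theta2\sum_{j,k}(x_{j,k}-x_{j,k-1})^2 .$$

Where the second sum vanishes, the first equals $X^TGX$ and is positive for $x\neq0$. By compactness of the unit sphere, $D$ is positive definite for large $\theta$.

We claim that $\phi_{j,k}=\phi(c_j)+O(h^{l+1})$ for $1\le l\le k\le p$. For $l=1$ we have $x_{j,k}=V(\phi(c_j))+O(h)$. For $l>1$, the claim for $l-1$ gives $x_{j,k}=V(\phi(c_j))+O(h^l)$ whenever $k\ge l$. In both cases, (18) and (19) give the claim for $l$. Taking $j=m$ and $l=k=p$ proves the order. The lower bound is Theorem 4. □

## 5. Implicit–explicit methods with $O(p^2\log p)$ stages

The methods of Section 4 are implicit in $F_e$. We now remove this feature. Starting from a CS step, we repeatedly double the order by two *passes*. The first pass measures the error made so far, and the second removes it by a forcing term. This is a form of defect correction [16].

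### 5.1. Auxiliary stages

We use *main stages* $\phi_j$ with *slopes* $k_j$,

$$\phi_j-\phi_{j-1}=h\sum_{l\le j}D_{jl}k_l,\qquad k_j=f(\phi_j)+g(\phi_{j-1})-r_j, \tag{20}$$

and, between them, *auxiliary stages*

$$u=\psi+\Gamma h\big(f(u)-f(u')\big). \tag{21}$$

Here $\psi$ is a main stage already computed, and $u'$ is either $\phi_1$ or an earlier auxiliary stage. The *correction* $r_j$ is a linear combination of the differences $f(u)-f(\phi_1)$ over auxiliary stages computed before $\phi_j$. Neither its coefficients nor $D$ depend on $\Gamma$. The output is the last main stage.

**Lemma 7.** *If $D$ is positive definite and $\Gamma$ is large enough, then (20)–(21) is an IMEX method satisfying Condition 2.*

**Proof.** The IMEX form is clear, since $D_{jj}>0$. Write $\|k\|^2=\sum_j\|k_j\|^2$, and let $c,C>0$ denote constants that depend only on the scheme and not on $\Gamma$.

Put $v=f(u)-f(\phi_1)$ and $v'=f(u')-f(\phi_1)$. From $\langle v,u-\phi_1\rangle\le0$ and (21),

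$$\|v\|\le\|v'\|+\frac{\|\psi-\phi_1\|}{\Gamma h}\le\|v'\|+\frac{C\|k\|}\Gamma .$$

Induction over the auxiliary stages gives $\|r_j\|\le C\|k\|/\Gamma$. By (5),

$$F(\phi_*)-F(\phi_0)\le-h\sum_j\langle k_j+r_j,(Dk)_j\rangle\le-h\Big(c-\frac C\Gamma\Big)\|k\|^2 . \qquad\square$$

Thus the corrections may have arbitrarily large coefficients. We use them to approximate $f(\phi_j)-f(\phi_{j-1})$, so that $k_j$ approximates $V(\phi_{j-1})$.

### 5.2. Construction of one pass

A pass has an integer parameter $n\ge2$, a starting time $a$, a length $L$ and a parameter $\theta>0$. We use the local time $t$, which is $0$ at the start of the pass and $-a$ at $\phi_0$. Put

$$M=16n^2,\qquad \rho=2^{1/M},\qquad K=2n+1,\qquad \sigma=\frac\theta{8K^2n},$$

and assume that

$$\theta\le a\le L/M,\qquad n^4\theta\le L. \tag{22}$$

Note that $1/(2M)\le\rho-1\le1/M$. Let $\nu$ be the least positive integer with

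$$\eta:=\frac{L}{2(2^\nu-1)}\le\frac\sigma{64K^2n}. \tag{23}$$

The inputs are the latest main stage $\phi_{\rm in}$, a predicted slope $\xi$, and a vector polynomial $w(t)$. The vector $\xi$ and the coefficients of $w$ are linear combinations of earlier slopes.

*Starting sweeps.* We first make $K$ deferred correction sweeps (cf. [17]) on a short interval. Let $0=\tau_0>\dots>\tau_{n-1}=-\eta$ be the Chebyshev–Lobatto points of $[-\eta,0]$, and put $\tau_n=0$. Their Lebesgue constant is at most $1+\frac2\pi\log n\le n$ [18, Chapter 15].

Sweep $i$ produces main stages $\phi_{i,1},\dots,\phi_{i,n}$, attached to the times $\tau_1,\dots,\tau_n$. Denote by $k_{i,j}$ the slope (20) of the step that produces $\phi_{i,j+1}$. Let $S_i\in\Pi_n$ interpolate $k_{i,j}$ at $\tau_j$, $0\le j<n$, and put $k_{0,j}=\xi$. For $j=0,\dots,n-1$, set

$$\phi_{i,j+1}=\phi_{\rm in}+h\Big[\theta(k_{i,0}-\xi)+\sigma\sum_{l=1}^j(k_{i,l}-k_{i-1,l})+\int_0^{\tau_{j+1}}(S_{i-1}+w)\,dt\Big]. \tag{24}$$

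After the sweep, compute the auxiliary stages

$$u_{i,j}=\phi_{i,j}+\Gamma h\big(f(u_{i,j})-f(u_{i-1,j})\big),\qquad j=1,\dots,n, \tag{25}$$

where $u_{0,j}=\phi_1$. Let $T_i\in\Pi_n$ interpolate $f(u_{i,j})$ at $\tau_j$. The correction used in $k_{i,j}$ is $T_{i-1}(\tau_{j+1})-T_{i-1}(\tau_j)$.

*Marching.* We continue from $\phi_{K,n}$ with an Adams-type formula on the geometric grid

$$t_m=2\eta(\rho^m-1),\qquad d_m=t_{m+1}-t_m .$$

Here $t_{-M}=-\eta$, $t_0=0$ and $t_{\nu M}=L$.

By Markov's inequality, the mean of $P\in\Pi_n$ over $[1,\rho]$ differs from $P(1)$ by at most $\frac18\max_{[1/2,\rho]}|P|$. Lemma 11, applied to the points $\rho^{-l}$, $0\le l\le M$, in $[1/2,\rho]$, therefore gives weights $\beta_l$ with

$$\frac1{d_m}\int_{t_m}^{t_{m+1}}P=P(t_m)+\sum_{l=0}^M\beta_lP(t_{m-l})\quad(P\in\Pi_n),\qquad\sum_l|\beta_l|\le\frac14. \tag{26}$$

The same weights serve for every $m$, by an affine change of variable.

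In the marching part we number the slopes locally: $k_m$ belongs to the step from $t_m$ to $t_{m+1}$, for $0\le m<\nu M$. Its correction is $T_K(t_{m+1})-T_K(t_m)$. For $-M\le m<0$ we put $k_m=S_K(t_m)$. The increment of step $m$ is

$$h\Big[d_m\Big(k_m+\sum_{l=0}^M\beta_lk_{m-l}\Big)+\int_{t_m}^{t_{m+1}}w\,dt\Big]. \tag{27}$$

The last stage is called $\phi_{\rm out}$. The pass has $2Kn+\nu M$ stages, all of the form (20) or (21).

*Outputs.* Let $\mathcal T=\{t_m:\ L/M\le t_m<L\}$. Since $d_m\le2L/M$ and $a\le L/M$, every point of $[-a,L]$ lies within $4L/M=L/(4n^2)$ of $\mathcal T$. Lemma 11 gives formulas on $\mathcal T$, exact on $\Pi_n$, for the value at $L$ and for the mean over $[-a,L]$. The absolute values of the weights of each formula sum to at most $2$. Applying the two formulas to the slopes $k_m$ defines the outputs $\xi_{\rm out}$ and $\zeta$, respectively.

### 5.3. Accuracy and positivity of one pass

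**Lemma 8.** *Suppose that $\xi=O(1)$ and that, for each $j$, the coefficient of $t^j$ in $w$ is $O(h^j)$. Let $\chi=\phi_0+O(h)$ solve*

$$\chi'=h\big(V(\chi)+w\big),\qquad\chi(0)=\phi_{\rm in}+\theta h\big(V(\chi(0))-\xi\big). \tag{28}$$

*Then, for every fixed $\Gamma$,*

$$\phi_{\rm out}=\chi(L)+O(h^{n+1}),\quad \xi_{\rm out}=V(\chi(L))+O(h^n),\quad \zeta=\frac1{a+L}\int_{-a}^LV(\chi)\,dt+O(h^n).$$

**Proof.** Differentiating (28) gives $\chi^{(j)}=O(h^j)$. Hence $f(\chi)$ and $V(\chi)$ lie within $O(h^n)$ of $\Pi_n$. By the error of a stage we mean its difference from $\chi$ at the attached time.

We claim that, for $1\le l\le n+1$, all main and auxiliary stages of the sweeps $i\ge2l-1$ have error $O(h^l)$. This is clear for $l=1$. Assume it for some $l\le n$. For $i\ge2l$,

$$\begin{aligned}k_{i,j}&=f(\chi(\tau_{j+1}))+g(\chi(\tau_j))-\big[f(\chi(\tau_{j+1}))-f(\chi(\tau_j))\big]+O(h^l)\\&=V(\chi(\tau_j))+O(h^l).\end{aligned}$$

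For $i\ge2l+1$, comparison of (24) with (28) now gives the error $O(h^{l+1})$ for the main stages. By (25), the same holds for the auxiliary stages. This proves the claim.

Since $K=2n+1$, the stage $\phi_{K,n}$ has error $O(h^{n+1})$. Also $S_K-V(\chi)$ and $T_K-f(\chi)$ are $O(h^n)$ on $[-a,L]$.

If the marching stages have error $O(h^l)$ with $l\le n$, then $k_m=V(\chi(t_m))+O(h^l)$ as above. By (26) and (27), their error is in fact $O(h^{l+1})$. Induction from $l=1$ gives all three assertions. □

To study $D$, we regard the slopes of the main stages as independent real variables. The contribution $\mathcal Q$ of a pass to $k^TDk$ is the sum, over its main steps, of the slope times the increment divided by $h$. Put

$$Z=\max_{0\le i\le K,\ 0\le j<n}|k_{i,j}|,\qquad R^2=\sum_{m=0}^{\nu M-1}d_mk_m^2,\qquad W=\max_{[-a,L]}|w|,$$

$$\mathcal N^2=\frac{\sigma Z^2}{16K}+\frac{R^2}2 .$$

If $\mathcal N=0$, then all slopes of the pass vanish.

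**Lemma 9.** *There is an absolute constant $C_0\ge1$ such that*

$$\mathcal Q\ge\mathcal N^2-2\theta\xi^2-3LW^2, \tag{29}$$

$$\frac{|\phi_{\rm out}-\phi_{\rm in}|}h\le C_0\sqrt L\,\mathcal N+LW,\qquad|\xi_{\rm out}|,\ |\zeta|\le\frac{C_0n^2\mathcal N}{\sqrt L}. \tag{30}$$

**Proof.** Write $\delta_{i,j}=k_{i,j}-k_{i-1,j}$ for $i\ge1$, and $\delta_{0,j}=0$. Put $X^2=\sum_i\delta_{i,0}^2$ and $Y^2=\sum_i\sum_{j\ge1}\delta_{i,j}^2$. Then

$$\max_ik_{i,0}^2\le2\xi^2+2KX^2,\qquad Z^2\le2\xi^2+2K(X^2+Y^2). \tag{31}$$

Apart from the integrals in (24), the sweeps contribute

$$\theta\sum_ik_{i,0}\delta_{i,0}+\sigma\sum_i\sum_{j\ge1}k_{i,j}\delta_{i,j}-\sigma\sum_ik_{i,0}\sum_{j\ge1}\delta_{i-1,j}. \tag{32}$$

By $b(b-c)=\frac12\big(b^2-c^2+(b-c)^2\big)$, the first two terms sum to at least $\frac\theta2(X^2-\xi^2)+\frac\sigma2(Y^2-n\xi^2)$. The absolute value of the third is at most

$$\sigma\sqrt{Kn}\;Y\max_i|k_{i,0}|\le\frac\sigma4Y^2+2\sigma Kn(\xi^2+KX^2)=\frac\sigma4Y^2+\frac\theta4X^2+\frac\theta{4K}\xi^2 .$$

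With (31), it follows that (32) is at least

$$\frac\sigma4(X^2+Y^2)-\theta\xi^2\ge\frac{\sigma Z^2}{8K}-2\theta\xi^2 .$$

In each sweep $\sum_j|\tau_{j+1}-\tau_j|=2\eta$, and $|S_i|\le nZ$ on $[-\eta,0]$. The contribution of the integrals is therefore bounded in absolute value by

$$2K\eta Z(nZ+W)\le3Kn\eta Z^2+LW^2 .$$

For the marching part, put $R_0^2=\sum_{m=-M}^{-1}d_mk_m^2\le\eta n^2Z^2$. Since $d_m\le2d_{m-l}$ for $0\le l\le M$,

$$\sum_{m\ge0}d_m|k_mk_{m-l}|\le\tfrac12\big(3R^2+2R_0^2\big).$$

By (26) and (27), the marching part contributes at least

$$\tfrac58R^2-\tfrac14R_0^2-\sqrt L\,RW\ge\tfrac12R^2-Kn\eta Z^2-2LW^2 .$$

We add the three contributions. Since $4Kn\eta\le\sigma/(16K)$ by (23), we obtain (29).

From (24) and (27),

$$|\phi_{\rm out}-\phi_{\rm in}|/h\le4\theta Z+2\sqrt L\,R+LW.$$

Here $R\le\sqrt2\,\mathcal N$ and $\theta Z\le(128K^3n\theta)^{1/2}\mathcal N$. Since $K\le3n$ and $n^4\theta\le L$, the first bound in (30) follows. For $t_m\in\mathcal T$ we have $d_m\ge L/(2M^2)$, and hence $|k_m|\le2M\mathcal N/\sqrt L$. This gives the second bound. □

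### 5.4. Doubling the order

**Theorem 10** (IMEX methods). *For every $p\ge2$ there is an IMEX method with $O(p^2\log p)$ stages that satisfies Conditions 1 and 2. It is uniquely solvable for every convex splitting and every time step size.*

**Proof.** *Construction.* Pass $0$ is the CS step $\phi_1=\phi_0+hk$ with $k=f(\phi_1)+g(\phi_0)$. It has length $L_0=1$ and output $\xi_{\rm out}=k$. Let $J=\lceil\log_2p\rceil$ and $\Lambda=200C_0^2$. For $i=1,\dots,2J$ we append a pass with

$$n_i=2^{\lceil i/2\rceil},\quad\Lambda_i=\Lambda n_i^9,\quad L_i=\Lambda_iL_{i-1},\quad\theta_i=\frac{L_{i-1}}{\Lambda_i},\quad a_i=\sum_{j<i}L_j .$$

Since $L_{i-1}\le a_i\le2L_{i-1}$, (22) holds. The input $\xi_i$ is the output $\xi_{\rm out}$ of pass $i-1$. We write the last stage of pass $i$ as $\phi_0+hy_i$.

For odd $i$ we take $w=0$. For even $i$, let $q=n_i/2$ and take

$$w=-\kappa e,\qquad e=y_{i-1}-a_i\zeta_{i-1},\qquad\kappa(t)=\frac1{L_i}\sum_{j<q}(2j+1)P_j(-a_i)P_j(t),$$

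where $P_j$ are the Legendre polynomials on $[0,L_i]$ with $P_j(L_i)=1$. By orthogonality,

$$\int_0^{L_i}\kappa P\,dt=P(-a_i)\qquad(P\in\Pi_q). \tag{33}$$

Lemma 11 gives $|P_j|\le2$ on $[-a_i,L_i]$, so $|\kappa|\le n_i^2/L_i$ there.

The step size of the whole method is $\Delta t=h\sum_iL_i$. Expressing $h$ through $\Delta t$ only rescales the coefficients.

*Number of stages.* By (23) and $L_i/\theta_i=\Lambda_i^2$, we have $\nu_i=O(\log n_i)$. Pass $i$ thus has $O(n_i^2\log n_i)$ stages. The $n_i$ grow geometrically and $n_{2J}<2p$, so the total is $O(p^2\log p)$.

*Stability.* Let $\mathcal N_0=|k|$, so that pass $0$ contributes $\mathcal N_0^2$ to the quadratic form. Put $H_i^2=\sum_{j\le i}\mathcal N_j^2$. We claim that

$$|y_i|\le2C_0\sqrt{L_i}\,H_i .$$

This holds for $i=0$. Assume it for $i-1$. For even $i$, (30) gives $|e|\le4C_0n_i^2\sqrt{L_{i-1}}\,H_{i-1}$. Hence, for either parity,

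$$L_iW_i\le4C_0n_i^4\sqrt{L_{i-1}}\,H_{i-1}. \tag{34}$$

Using (30) again,

$$|y_i|\le C_0\sqrt{L_i}\,\big(\mathcal N_i+6n_i^4\Lambda_i^{-1/2}H_{i-1}\big)\le2C_0\sqrt{L_i}\,H_i,$$

which proves the claim.

By (30) and (34), the negative terms in (29) satisfy

$$2\theta_i\xi_i^2+3L_iW_i^2\le\frac{50C_0^2n_i^8}{\Lambda_i}H_{i-1}^2\le\frac{H_{2J}^2}{4n_i}.$$

Since $\sum_i1/n_i\le2$, the quadratic form of $D$ is at least $H_{2J}^2/2$. Thus $D$ is positive definite, and we fix $\Gamma$ by Lemma 7.

*Order.* We now use global time, with $\phi(0)=\phi_0$. We show that after pass $2j$, which ends at some time $T$,

$$\phi_{\rm out}=\phi(T)+O(h^{q+1}),\qquad\xi_{\rm out}=V(\phi(T))+O(h^q),\qquad q=2^j. \tag{35}$$

This holds for the CS step. Assume (35), and consider the next two passes. Both have $n=2q$.

In the first, $w=0$, so (28) defines a solution $\psi$ of $\psi'=hV(\psi)$. By (35) and the initial condition in (28), $\psi-\phi=O(h^{q+1})$. Let $a$ be the time at which this pass ends. Lemma 8 gives

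$$he=\psi(a)-\phi_0-h\int_0^aV(\psi)\,dt+O(h^{2q+1})=\psi(0)-\phi_0+O(h^{2q+1}). \tag{36}$$

In particular, $e=O(h^q)$.

Since $\kappa$ has degree less than $q$, Lemma 8 also applies to the second pass, say on $[a,b]$. Its inputs are $\psi(a)+O(h^{2q+1})$ and $V(\psi(a))+O(h^{2q})$. Its curve $\chi$ therefore satisfies $\chi(a)=\psi(a)+O(h^{2q+1})$, and $\chi-\psi=O(h^{q+1})$ on $[a,b]$.

Let $\Phi(t)$ be the derivative at $\psi(t)$ of the flow map from time $t$ to time $b$. From $\Phi'=-h\Phi V'(\psi)$ we see that $\Phi$ lies within $O(h^q)$ of $\Pi_q$ on $[0,b]$. Linearizing about $\psi$ and using (33), we get

$$\chi(b)-\psi(b)=-h\int_a^b\kappa(t-a)\Phi(t)e\,dt+O(h^{2q+1})=-h\Phi(0)e+O(h^{2q+1}).$$

Linearizing again and using (36), we get

$$\phi(b)-\psi(b)=\Phi(0)\big(\phi_0-\psi(0)\big)+O(h^{2q+2})=-h\Phi(0)e+O(h^{2q+1}).$$

Hence $\chi(b)=\phi(b)+O(h^{2q+1})$, and Lemma 8 gives (35) with $2q$ in place of $q$. The final order is at least $2^J\ge p$. □

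**Remark 3.** Every stage of this method is an equation for $F_c$ alone, of the same type as (2). The method is not of the resemble form (4), because of the corrections and the auxiliary stages. Its constants are large, and it is meant to establish the growth rate.

## 6. Conclusions

Among two-additive RK methods that dissipate the original energy for all convex splittings and all step sizes, the least number of stages for order $p$ lies between $\lfloor(p+1)^2/4\rfloor$ and $p^2+p$. The growth is also quadratic for CSRK-R methods with full matrices, and it is quadratic up to a logarithm for IMEX methods.

We have not determined the leading constant, or whether the logarithm is necessary. For CSRK-R methods with a lower triangular matrix we prove only the lower bound. In particular, the third order question of [3] is not settled: the least number of stages is four, five or six. We do not claim unique solvability of (19) for large steps, nor error bounds that are uniform in the stiffness. The methods have not been tested numerically, and (16)–(17) is the natural one to try.

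## Appendix A. Two facts about polynomials

We use Markov's inequality, $\max_{\mathcal I}|P'|\le2n^2|\mathcal I|^{-1}\max_{\mathcal I}|P|$ for $P\in\Pi_n$ on an interval $\mathcal I$. We also use its $L^2$ version, $\int_0^1P'^2\le Cn^4\int_0^1P^2$ [19].

**Lemma 11.** *Let $\mathcal T$ be a finite subset of a compact interval $\mathcal I$, and suppose that every point of $\mathcal I$ lies within $|\mathcal I|/(4n^2)$ of $\mathcal T$. Then $\max_{\mathcal I}|P|\le2\max_{\mathcal T}|P|$ for $P\in\Pi_n$. Every linear functional on $\Pi_n$ bounded by $\gamma\max_{\mathcal I}|P|$ can be written as $\sum_{t\in\mathcal T}\beta_tP(t)$ with $\sum_t|\beta_t|\le2\gamma$.*

**Proof.** Markov's inequality gives $\max_{\mathcal I}|P|\le\max_{\mathcal T}|P|+\frac12\max_{\mathcal I}|P|$. The second assertion follows from the Hahn–Banach theorem in $\ell^\infty(\mathcal T)$. □

**Lemma 12.** *There are $m=O(p)$, nodes $0=c_0<\dots<c_m=1$ and a positive definite $m\times m$ matrix $G$ satisfying (18).*

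**Proof.** Take $c_j=\sin^2(j\pi/2m)$ and $\mathcal I_j=[c_{j-1},c_j]$. Then $|\mathcal I_j|\le C\big(\sqrt{t(1-t)}/m+1/m^2\big)$ for all $t\in\mathcal I_j$. For $P\in\Pi_p$, expansion in Legendre polynomials gives $\int_0^1t(1-t)P'^2\le p^2\int_0^1P^2$. Consequently,

$$\sum_j\int_{\mathcal I_j}\big(P(c_j)-P\big)^2\le\sum_j|\mathcal I_j|^2\int_{\mathcal I_j}P'^2\le C\Big(\frac{p^2}{m^2}+\frac{p^4}{m^4}\Big)\int_0^1P^2 .$$

Choose $m=O(p)$ so that the right-hand side is at most $\frac14\int_0^1P^2$. The Cauchy–Schwarz inequality then gives

$$\sum_jP(c_j)\int_{\mathcal I_j}P\ge\frac12\int_0^1P^2 .$$

Thus $P\mapsto(P(c_j))_{j=1}^m$ is injective. Call its image $\mathcal P$. Equation (18) prescribes $G$ on $\mathcal P$, with components $G_1:\mathcal P\to\mathcal P$ and $G_2:\mathcal P\to\mathcal P^\perp$, and $G_1$ is positive definite. The extension

$$G=\begin{pmatrix}G_1&-G_2^T\\G_2&\mathrm{Id}\end{pmatrix}$$

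to $\mathcal P\oplus\mathcal P^\perp$ is positive definite. □
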